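# Surrogate duality without an ideal point, and a density theorem for explicitly quasiconvex vector minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Surrogate duality replaces the feasible set of an optimization problem by a half-space containing it. We consider the minimization of a $D$-quasiconvex and $D$-upper semicontinuous function $f:X\to Y$ over a closed convex cone $K$, where the ordering cone $D$ is pointed, closed, convex and has nonempty interior. Martínez-Legaz and Tammer proved strong duality for weakly minimal elements when an ideal point exists. Enlarging their dual feasible set, we remove this assumption and characterize converse duality. Our main result concerns minimal elements. If $X$ is normed, $Y$ is finite-dimensional, $f(K)+D$ is closed and $f$ is explicitly $D$-quasiconvex, then the maximal elements of a dual problem with one linear inequality constraint form a dense subset of the primal minimal elements. This extends to separable $Y$ under a compactness assumption. For polyhedral $D$, the minimal elements missed by the dual problem form a relatively nowhere dense set. We show that explicit quasiconvexity cannot be replaced by quasiconvexity, that the last assertion fails for the Lorentz cone, and that a properly efficient solution can be inefficient for every relaxation by finitely many surrogate constraints.

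**Keywords** Vector optimization · Surrogate duality · Explicit quasiconvexity · Converse duality · Density theorem

**Mathematics Subject Classification** Primary 90C29 · Secondary 90C26 · 90C46 · 26B25

## 1 Introduction

A dual problem is most valuable when it certifies optimality by means of a simpler problem than the primal one. In surrogate duality, the certificate is a single inequality, implied by the constraints, under which a given solution is still optimal. Since the objective function is left unchanged, this kind of duality is well suited to quasiconvex problems.

In vector optimization, the existence of such a certificate depends on the solution concept. The points that improve a solution in every criterion form an open convex set, which can be separated from the feasible set. The points that improve it in the Pareto sense may meet every half-space containing the feasible set. Three lines of earlier work are relevant to this difficulty.

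- Scalar surrogate duality was developed by Greenberg and Pierskalla (1970), and for quasiconvex minimization over a closed convex cone by Martínez-Legaz and Sosa (2022). Martínez-Legaz and Singer (1987) treated vector problems with operator multipliers and lexicographic half-spaces. The work closest to ours is Martínez-Legaz and Tammer (2026, Theorems 16–18). They obtain strong duality with one ordinary linear inequality for *weakly* minimal elements, assuming that there is an ideal point, that is, some $a$ with $f(K)\subseteq a+\operatorname{int}D$. They ask whether this assumption can be relaxed, and they ask for converse duality and for duality between properly minimal and maximal elements.

- Arrow et al. (1953) showed that the minimizers of strictly positive linear functionals are dense in the Pareto set of a compact convex subset of $\mathbb R^p$; see Daniilidis et al. (2024) for infinite-dimensional versions. For continuous convex problems, such minimizers have a surrogate certificate. Without convexity, there are density theorems for properly minimal elements (Henig 1982; García-Castaño and Melguizo-Padial 2024). However, proper minimality does not provide a certificate in the quasiconvex case, as Example 18 shows.

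- Explicit quasiconvexity is a standard assumption in the structure theory of efficient sets (Malivert and Boissard 1994; Popovici 2005, 2007; Günther and Popovici 2019). It is satisfied by all $D$-convex functions, but it implies neither convexity of $f(K)+D$ nor quasiconvexity of weighted sums of the criteria.

Our aim is to carry duality with one linear inequality from weakly minimal to minimal elements, without an ideal point. All results below assume that $f$ is $D$-upper semicontinuous.

We first settle the weakly minimal case for $D$-quasiconvex $f$ (Theorem 8). This needs only a separation argument. We then introduce a dual feasible set $\Psi^e$ and prove that

$$\operatorname{MAX}(\Psi^e,D)\subseteq\operatorname{MIN}(f(K),D)\subseteq\operatorname{cl}\operatorname{MAX}(\Psi^e,D)\tag{1}$$

whenever $f$ is explicitly $D$-quasiconvex, $X$ is normed, $\dim Y<\infty$ and $f(K)+D$ is closed. A version for separable $Y$ holds under a compactness assumption (Theorem 11 and Corollary 12). For polyhedral $D$, the space $X$ may be any topological vector space, and the left-hand set in (1) contains a relatively open dense subset of the middle one (Theorem 15). We know of no earlier result of the form (1) for this class of problems.

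Section 2 fixes the terminology. Section 3 describes the nonlinear scalarization, and Sect. 4 establishes a multiplier result for countably many scalar criteria. The duality theorems are proved in Sect. 5. Section 6 treats polyhedral cones and the sharpness of the results, and Sect. 7 concludes.

## 2 Preliminaries

Throughout, $X$ and $Y\ne\{0\}$ are real topological vector spaces, $K\subseteq X$ is a nonempty closed convex cone, and $f:X\to Y$. The cone $D\subset Y$ is pointed, closed and convex, and $k\in\operatorname{int}D$ is fixed. The space $Y$ is Hausdorff, because $\{0\}=D\cap(-D)$ is closed. We write $y\le_D z$ if $z-y\in D$, and $y<_D z$ if $z-y\in\operatorname{int}D$.

**Definition 1** (*Minimality*) For $S\subseteq Y$, let

$$\operatorname{MIN}(S,D):=\{y\in S\mid S\cap(y-D)=\{y\}\},$$
$$\operatorname{WMIN}(S,D):=\{y\in S\mid S\cap(y-\operatorname{int}D)=\emptyset\}.$$

The sets $\operatorname{MAX}(S,D)$ and $\operatorname{WMAX}(S,D)$ are obtained by replacing $D$ with $-D$.

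We use the notation

$$P:=f(K)+D,\qquad E:=\operatorname{MIN}(f(K),D)=\operatorname{MIN}(P,D),$$
$$L(y):=f^{-1}(y-D),\qquad U(y):=f^{-1}(y-\operatorname{int}D).$$

For $x^*$ in the topological dual $X^*$, let $H(x^*):=\{x\in X\mid\langle x,x^*\rangle\ge0\}$. The dual cone of $K$ is $K^+:=\{x^*\in X^*\mid K\subseteq H(x^*)\}$.

**Definition 2** The function $f$ is called

(a) *$D$-quasiconvex* if $L(y)$ is convex for all $y\in Y$;

(b) *$D$-upper semicontinuous* ($D$-uppsc) if $U(y)$ is open for all $y\in Y$;

(c) *explicitly $D$-quasiconvex* if $(1-t)x+tx'\in U(y)$ for all $y\in Y$, $x\in L(y)$, $x'\in U(y)$ and $t\in(0,1]$.

Notion (b) is that of Martínez-Legaz and Tammer (2026), and (c) is due to Popovici (2007). We have

$$L(y)=\bigcap_{\varepsilon>0}U(y+\varepsilon k),\qquad U(y)=\bigcup_{\varepsilon>0}L(y-\varepsilon k),$$

and the union is nested. Hence (c) implies (a), and (a) implies that all the sets $U(y)$ are convex. For a real-valued function $g$ and $D=\mathbb R_+$, condition (c) reads

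$$g(x)\le r,\quad g(x')<r,\quad t\in(0,1]\quad\Longrightarrow\quad g((1-t)x+tx')<r.\tag{2}$$

In this case we call $g$ explicitly quasiconvex.

**Lemma 3** *If $U\subseteq X$ is open and convex and $U\cap K=\emptyset$, then $U\cap H(x^*)=\emptyset$ for some $x^*\in K^+$.*

*Proof* If $U=\emptyset$, take $x^*=0$. Otherwise, the Hahn–Banach theorem gives $x^*\in X^*$ and $\gamma\in\mathbb R$ with $\langle u,x^*\rangle<\gamma\le\langle x,x^*\rangle$ for all $u\in U$ and $x\in K$. Since $K$ is a cone, $x^*\in K^+$ and $\gamma\le0$. □

**Lemma 4** *Let $\dim Y<\infty$, let $P$ be closed, and let $y\in E$. Every neighborhood of $y$ contains*

$$S_\varepsilon(y):=P\cap(y+\varepsilon k-D)$$

*for all sufficiently small $\varepsilon>0$. In particular, $S_\varepsilon(y)$ is compact for small $\varepsilon>0$.*

*Proof* Fix a norm on $Y$ and $r>0$. Suppose that $S_{\varepsilon_n}(y)$ is not contained in the open ball of radius $r$ about $y$, where $\varepsilon_n\downarrow0$ and $\varepsilon_n\|k\|<r$. Since $P+D=P$, the set $S_{\varepsilon_n}(y)$ is star-shaped about $y+\varepsilon_nk$. It therefore contains a point $z_n$ with $\|z_n-y\|=r$. A cluster point of $(z_n)$ belongs to $P\cap(y-D)$ and differs from $y$. This contradicts $y\in E$. □

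## 3 Nonlinear scalarization

For $a\in Y$, consider the functional

$$\varphi_a(y):=\varphi_{a-D,k}(y):=\inf\{t\in\mathbb R\mid y\in tk+a-D\}=\varphi_0(y-a).$$

By Göpfert et al. (2023, Theorem 2.4.1), it is finite-valued, continuous and $D$-monotone, and for all $r\in\mathbb R$,

$$\{\varphi_a\le r\}=a+rk-D,\qquad\{\varphi_a<r\}=a+rk-\operatorname{int}D.\tag{3}$$

**Lemma 5**

(a) *If $f$ is explicitly $D$-quasiconvex and $D$-uppsc, then each $\varphi_a\circ f$ is explicitly quasiconvex and upper semicontinuous.*

(b) *Let $(a_i)$ be a dense sequence in $Y$. Then $y\le_Dz$ if and only if $\varphi_{a_i}(y)\le\varphi_{a_i}(z)$ for all $i$.*

*Proof* Assertion (a) follows from (3). In (b), necessity is monotonicity. Conversely, the inequalities extend by continuity to $\varphi_0(y-a)\le\varphi_0(z-a)$ for all $a\in Y$. Taking $a=z$ gives $\varphi_z(y)\le0$, that is, $y\le_Dz$. □

The functions $\varphi_a\circ f$ cannot be added without losing quasiconvexity. We therefore describe their sublevel sets by convex functions that depend semicontinuously on the level. The construction is a renormalized variant of the oriented distance of Hiriart-Urruty (1979). It is also related to the normal operator approach to quasiconvex programming (Aussel and Hadjisavvas 2005).

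**Lemma 6** *Let $X$ be normed, and let $g:X\to\mathbb R$ be bounded below, upper semicontinuous and explicitly quasiconvex. There is a function $\rho:X\times\mathbb R\to\mathbb R$ such that, for all $x$ and $s$:*

(a) *$\rho(\cdot,s)$ is convex and $1$-Lipschitz, and $|\rho(x,s)|\le1+\|x\|$;*

(b) *$\rho(x,\cdot)$ is nonincreasing and upper semicontinuous;*

(c) *$\rho(x,s)<0$ if and only if $g(x)<s$;*

(d) *$g(x)\le s$ implies $\rho(x,s)\le0$.*

*Proof* Put $m:=\inf g$. For a continuous affine function $\ell=\langle\cdot,x^*\rangle+\alpha$, write $\|\ell\|:=\|x^*\|+|\alpha|$. For $r>m$, define

$$\sigma(x,r):=\sup\{\ell(x)\mid\|\ell\|=1,\ \ell\le0\text{ on }\{g<r\}\}.$$

The constant function $-1$ is always admissible. Thus $\sigma$ is convex and $1$-Lipschitz in $x$, nonincreasing in $r$, and satisfies $|\sigma(x,r)|\le1+\|x\|$.

If $g(x)\ge r$, separating $x$ from the nonempty open convex set $\{g<r\}$ gives $\sigma(x,r)\ge0$. If $g(x)<r$, this set contains a closed ball about $x$ of some radius $\eta>0$. Every admissible $\ell$ then satisfies $\eta\|x^*\|\le-\ell(x)$ and $|\alpha|\le-\ell(x)+\|x^*\|\|x\|$. Consequently,

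$$1\le-\ell(x)\Big(1+\frac{1+\|x\|}{\eta}\Big),$$

and so $\sigma(x,r)<0$. We have shown that $\sigma(x,r)<0$ if and only if $g(x)<r$.

Now set

$$\rho(x,s):=\begin{cases}\inf_{m<r<s}\sigma(x,r)&\text{if }s>m,\\[2pt] \max\{0,\sup_{r>m}\sigma(x,r)\}&\text{if }s\le m.\end{cases}$$

The infimum is a pointwise limit as $r\uparrow s$, so (a) holds in both cases. The function $\rho(x,\cdot)$ is nonincreasing and left-continuous, which gives (b). Assertion (c) follows from the sign property of $\sigma$.

For (d), only the case $g(x)=s$ remains. If $s>m$, then (2) gives $x\in\operatorname{cl}\{g<s\}$, and the assertion follows from (a) and (c). If $s=m$, then $\sigma(x,r)<0$ for all $r>m$, so $\rho(x,s)=0$. □

## 4 Scalarized problems with countably many criteria

The next result produces one convex function that detects an improvement in any of countably many quasiconvex criteria. We use two classical theorems.

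- (Fan et al. 1957) If $h_1,\dots,h_n$ are real-valued convex functions on a nonempty convex set $M$ and $\max_ih_i\ge0$ on $M$, then some convex combination of the $h_i$ is nonnegative on $M$.
- (Kakutani 1941) A set-valued self-map of a nonempty compact convex subset of $\mathbb R^N$, with closed graph and nonempty convex values, has a fixed point.

The fixed point argument below is modeled on equilibrium existence proofs (Debreu 1956; Negishi 1960). It takes place in the space of levels, so it needs no compactness in $X$.

**Proposition 7** *Let $X$ be normed, $M\subseteq X$ convex and $x_0\in M$. For $i\ge1$, let $g_i:X\to(-1,1)$ be upper semicontinuous and explicitly quasiconvex, with $g_i(x_0)=0$. Given an integer $q\ge1$ and $\delta\in(0,1)$, there are numbers $s_i\in[-1,1]$, a sequence $(x_n)_{n\ge1}$ in $M$ and a continuous convex function $h:X\to\mathbb R$ such that:*

(a) *$\limsup_ng_i(x_n)\le s_i$ for all $i$;*

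(b) *$h\ge0$ on $M$;*

(c) *if $x\in X$ and $g_i(x)\le s_i$ for all $i$, then $h(x)\le0$, and $h(x)<0$ unless $g_i(x)=s_i$ for all $i$;*

(d) *$s_i\le2\delta$ for $i\le q$.*

*Proof* Let $\rho_i$ be associated with $g_i$ by Lemma 6. Put

$$\gamma:=\min_{i\le q}\big(-\rho_i(x_0,\delta)\big)>0,\qquad\kappa:=\frac{\gamma\delta}{1+\|x_0\|},$$

and define positive continuous weight functions by

$$\mu_i(t):=\begin{cases}\kappa2^{-i}+\max\{t-\delta,0\}&\text{if }i\le q,\\ \kappa2^{-i}&\text{if }i>q.\end{cases}$$

*Step 1: finitely many criteria.* Fix $n\ge q$. For $u\in Q:=[0,3]^n$ and $i\le n$, let

$$s_i(u):=u_i+\inf_{x\in M}\max_{j\le n}\big(g_j(x)-u_j\big).$$

These functions are Lipschitz, and

$$\inf_{x\in M}\max_{i\le n}\big(g_i(x)-s_i(u)\big)=0.\tag{4}$$

In particular, $s_i(u)\ge-1$ for all $i$. Let $\Delta$ be the unit simplex of $\mathbb R^n$, and let $\Lambda(u)$ be the set of all $\lambda\in\Delta$ satisfying

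$$\lambda_i(s_i(u)-1)\le0\quad(i\le n),\qquad\sum_{i\le n}\lambda_i\rho_i(x,s_i(u))\ge0\quad(x\in M).$$

By (4), each $x\in M$ has an index $i$ with $g_i(x)\ge s_i(u)$. For this index, $s_i(u)<1$ and $\rho_i(x,s_i(u))\ge0$. The theorem of Fan et al., applied to the indices with $s_i(u)\le1$, shows that $\Lambda(u)\ne\emptyset$.

The sets $\Lambda(u)$ are convex. For fixed $x$, the function $(u,\lambda)\mapsto\lambda_i\rho_i(x,s_i(u))$ is upper semicontinuous, being the product of a nonnegative continuous function and a bounded upper semicontinuous function. Thus $\Lambda$ has closed graph.

Define a continuous map $\nu:Q\to\Delta$ by $\nu_i(u):=\mu_i(s_i(u))/\sum_{j\le n}\mu_j(s_j(u))$. By Kakutani's theorem, the map

$$(u,\lambda)\mapsto\Big(\operatorname*{argmax}_{v\in Q}\sum_{i\le n}v_i\big(\lambda_i-\nu_i(u)\big)\Big)\times\Lambda(u)$$

has a fixed point $(u,\lambda)\in Q\times\Delta$.

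Suppose that $\lambda\ne\nu(u)$. Then $\lambda_i>\nu_i(u)$ and $\lambda_j<\nu_j(u)$ for some $i,j$. Hence $u_i=3$ and $u_j=0$, so $s_i(u)=s_j(u)+3\ge2$. Since $\lambda_i>0$, this contradicts $\lambda\in\Lambda(u)$.

Therefore $\lambda=\nu(u)$. All components of $\lambda$ are positive, so the numbers $s_i^n:=s_i(u)$ lie in $[-1,1]$. They satisfy

$$\sum_{i\le n}\mu_i(s_i^n)\rho_i(x,s_i^n)\ge0\qquad(x\in M).\tag{5}$$

By (4), we can also choose $x_n\in M$ with $g_i(x_n)\le s_i^n+1/n$ for $i\le n$.

*Step 2: passage to the limit.* Pass to a diagonal subsequence along which $s_i^n\to s_i$ for every $i$. The corresponding subsequence of $(x_n)$ satisfies (a). Define

$$h(x):=\sum_{i=1}^\infty\mu_i(s_i)\rho_i(x,s_i).$$

The weights are summable, so $h$ is convex and Lipschitz by Lemma 6(a).

For $i>q$, the $i$th term in (5) is bounded in absolute value by $\kappa2^{-i}(1+\|x\|)$, uniformly in $n$. Each term is an upper semicontinuous function of $s_i^n$. Taking the upper limit in (5) therefore proves (b).

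Since all weights are positive, (c) follows from Lemma 6(c) and (d).

Finally, if $i\le q$ and $s_i>\delta$, then $\rho_i(x_0,s_i)\le-\gamma$. Thus

$$0\le h(x_0)\le\kappa(1+\|x_0\|)-\gamma\sum_{i\le q}\max\{s_i-\delta,0\}.$$

The first term on the right equals $\gamma\delta$, which proves (d). □

## 5 Duality assertions

### 5.1 Primal and dual problems

The primal problem is

$$f(x)\to\min\ \text{w.r.t. }D,\qquad x\in K.\tag{VP}$$

A point $x\in K$ is efficient if $f(x)\in E$, and weakly efficient if $f(x)\in\operatorname{WMIN}(f(K),D)$. The dual problem is

$$y\to\max\ \text{w.r.t. }D,\qquad y\in\Psi,\tag{VD}$$

where $\Psi$ is one of the sets

$$\Psi^w:=\Big\{y\in Y\ \Big|\ \exists x^*\in K^+:\ \inf_{x\in H(x^*)}\varphi_y(f(x))\ge0\Big\},$$

$$\Psi^e:=\big\{y\in Y\ \big|\ \exists x^*\in K^+\ \forall x\in H(x^*):\ f(x)\ne y\Rightarrow\varphi_y(f(x))>0\big\}.$$

Each involves a single linear inequality constraint. By (3), the condition on $x^*$ in $\Psi^w$ means that $H(x^*)\cap U(y)=\emptyset$. The condition in $\Psi^e$ means that

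$$x\in H(x^*),\quad f(x)\le_Dy\quad\Longrightarrow\quad f(x)=y.\tag{6}$$

In particular, neither set depends on $k$. We put

$$G:=f(K)\cap\Psi^e.$$

Thus, for $x\in K$, we have $f(x)\in G$ exactly when $x$ is efficient for $f$ on $H(x^*)$ for some $x^*\in K^+$.

### 5.2 Duality assertions for weakly minimal elements

**Theorem 8** (Weak, strong and converse duality) *Let $f$ be $D$-quasiconvex and $D$-uppsc. Then:*

(a) *$\Psi^w=Y\setminus(f(K)+\operatorname{int}D)$.*

(b) *$\operatorname{WMAX}(\Psi^w,D)=\operatorname{bd}P$, and*

$$\operatorname{WMIN}(f(K),D)=f(K)\cap\operatorname{WMAX}(\Psi^w,D).$$

(c) *The set $P$ is closed if and only if, for every $y\in\operatorname{WMAX}(\Psi^w,D)$, there is a weakly efficient solution $x$ of (VP) with $f(x)\le_Dy$.*

*Proof* The set $U(y)$ is open and convex. By Lemma 3, $y\in\Psi^w$ if and only if $U(y)\cap K=\emptyset$. This is (a).

Next, $\operatorname{int}P=f(K)+\operatorname{int}D$. Indeed, the right-hand side is an open subset of $P$, and $y\in\operatorname{int}P$ implies $y-\varepsilon k\in P$ for some $\varepsilon>0$. Hence $y$ is weakly maximal in $\Psi^w$ if and only if $y\notin\operatorname{int}P$ and $y+\operatorname{int}D\subseteq\operatorname{int}P$.

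The last inclusion implies $y\in\operatorname{cl}P$. Conversely, if $y\in\operatorname{cl}P$ and $d\in\operatorname{int}D$, then the neighborhood $y+d-\operatorname{int}D$ of $y$ meets $P$, so $y+d\in\operatorname{int}P$. This proves the first equality in (b). The second follows from $\operatorname{WMIN}(f(K),D)=f(K)\setminus\operatorname{int}P$.

If $P$ is closed and $y\in\operatorname{bd}P$, there is $x\in K$ with $f(x)\le_Dy$. This $x$ is weakly efficient, because $f(x)\in\operatorname{int}P$ would imply $y\in\operatorname{int}P$. Conversely, the condition in (c) gives $\operatorname{bd}P\subseteq P$. □

The set $\operatorname{bd}P$ is the infimal set of $f(K)$ in the sense of Nieuwenhuis (1980).

**Remark 9** Suppose that $f(K)\subseteq a+\operatorname{int}D$. The dual feasible set $\Psi^1$ of Martínez-Legaz and Tammer (2026) consists of all $y$ such that

$$\inf_{x\in H(x^*)}\varphi_{a-D,k'}(f(x))\ge\varphi_{a-D,k'}(y)$$

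for some $x^*\in K^+$ and $k'\in\operatorname{int}D$. By (3), $\Psi^1\subseteq\Psi^w$. If $y\in f(K)\cap\Psi^w$, choose $k':=y-a$. Then $\varphi_{a-D,k'}(y)=1$, and $\varphi_{a-D,k'}(f(x))<1$ is equivalent to $x\in U(y)$. Hence $y\in\Psi^1$. It follows that Theorem 8 contains their Theorems 16–18.

### 5.3 Duality assertions for minimal elements

**Theorem 10** (Weak and converse duality) *For arbitrary $f$,*

$$f(K)\cap\big(\Psi^e-(D\setminus\{0\})\big)=\emptyset,\qquad G\subseteq E\cap\operatorname{MAX}(\Psi^e,D).\tag{7}$$

*If $f$ is $D$-quasiconvex and $D$-uppsc and $P$ is closed, then $\operatorname{MAX}(\Psi^e,D)=G\subseteq E$.*

*Proof* The first assertion in (7) follows from (6) and $K\subseteq H(x^*)$. It implies the second.

Under the additional assumptions, let $y\in\operatorname{MAX}(\Psi^e,D)$. If $y\notin P$, then $y+2\varepsilon k\notin P$ for some $\varepsilon>0$. Theorem 8(a) gives $y+2\varepsilon k\in\Psi^w$. Since $L(y+\varepsilon k)\subseteq U(y+2\varepsilon k)$, we obtain $y+\varepsilon k\in\Psi^e$, contrary to maximality. Thus $f(x)\le_Dy$ for some $x\in K$, and (6) gives $y=f(x)\in G$. □

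We now prove the main result.

**Theorem 11** (Strong duality up to closure) *Let $X$ be normed, let $Y$ be separable, and let $f$ be explicitly $D$-quasiconvex and $D$-uppsc. Let $y^0\in E$, and suppose that there are $\varepsilon>0$ and a compact set $C\subseteq P$ with*

$$f(K)\cap(y^0+\varepsilon k-D)\subseteq C+D.\tag{8}$$

*Then $y^0\in\operatorname{cl}G\subseteq\operatorname{cl}\operatorname{MAX}(\Psi^e,D)$.*

*Proof* Write $y^0=f(x_0)$ with $x_0\in K$. Choose a dense sequence $(a_i)$ in $Y$ with $a_1=y^0$, and set

$$\psi_i(y):=\frac2\pi\arctan\big(\varphi_{a_i}(y)-\varphi_{a_i}(y^0)\big),\qquad g_i:=\psi_i\circ f.$$

By Lemma 5, the $g_i$ satisfy the assumptions of Proposition 7, and

$$y\le_Dz\quad\Longleftrightarrow\quad\psi_i(y)\le\psi_i(z)\ \text{ for all }i.\tag{9}$$

Since $D$ is pointed, the $\psi_i$ separate the points of $Y$. Put

$$\beta:=\tfrac2\pi\arctan\varepsilon,\qquad O:=U(y^0+\varepsilon k)=\{g_1<\beta\},\qquad M:=K\cap O.$$

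The set $O$ is open, and $M$ is convex and contains $x_0$. Fix an integer $q>2/\beta$, and apply Proposition 7 with $\delta=1/q$ to obtain $(s_i)$, $(x_n)$ and $h$.

*Step 1: the levels $s_i$ are attained.* By (8), there are $c_n\in C$ with $c_n\le_Df(x_n)$. Let $c\in C$ be a cluster point of $(c_n)$, and choose $\bar x\in K$ with $f(\bar x)\le_Dc$. Continuity and monotonicity of $\psi_i$, together with Proposition 7(a), give

$$g_i(\bar x)\le\psi_i(c)\le s_i\qquad\text{for all }i.$$

In particular, $g_1(\bar x)\le2/q<\beta$, so $\bar x\in M$. Proposition 7(b) and (c) now yield $h(\bar x)=0$ and $g_i(\bar x)=s_i$ for all $i$. Thus $\psi_i(f(\bar x))=\psi_i(c)=s_i$ for all $i$, and $c=f(\bar x)$.

*Step 2: the multiplier.* Let $x\in K$. For small $t>0$, the point $(1-t)\bar x+tx$ lies in $M$. Hence

$$0\le h((1-t)\bar x+tx)\le t\,h(x).$$

The open convex set $\{h<0\}$ is therefore disjoint from $K$. By Lemma 3, there is $x^*\in K^+$ with $h\ge0$ on $H(x^*)$.

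If $x\in H(x^*)$ and $f(x)\le_Dc$, then $g_i(x)\le s_i$ for all $i$ and $h(x)\ge0$. Proposition 7(c) forces $g_i(x)=s_i$ for all $i$, that is, $f(x)=c$. Thus $c\in G$.

*Step 3: approximation.* For each $q>2/\beta$, we have found $c^q\in G\cap C$ with $\psi_i(c^q)\le2/q$ for $i\le q$. Let $\hat c\in C$ be a cluster point of $(c^q)$. Then $\psi_i(\hat c)\le0=\psi_i(y^0)$ for all $i$, so $\hat c\le_Dy^0$ by (9). Since $\hat c\in P$ and $y^0$ is minimal in $P$, we conclude that $y^0=\hat c\in\operatorname{cl}G$. The remaining inclusion follows from (7). □

**Corollary 12** *Let $X$ be normed, and let $f$ be explicitly $D$-quasiconvex and $D$-uppsc. Then (1) holds under either of the following assumptions:*

(a) *$\dim Y<\infty$ and $P$ is closed;*

(b) *$Y$ is separable and $f(K)\cap(y-D)$ is compact for every $y\in Y$.*

*Proof* In case (a), Lemma 4 gives (8) with $C=S_\varepsilon(y^0)$ for small $\varepsilon$. In case (b), condition (8) is immediate, and $P$ is again closed. Indeed, if $y\in\operatorname{cl}P$ and $C:=f(K)\cap(y+k-D)$, then $P\cap(y+k-\operatorname{int}D)$ lies in the closed set $C+D\subseteq P$, so $y\in P$. Now apply Theorems 10 and 11. □

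## 6 Special cones and sharpness

### 6.1 Polyhedral ordering cones

For polyhedral cones, a different argument gives a stronger conclusion and needs no norm on $X$. Let

$$D=\{y\in Y\mid\langle y,y_i^*\rangle\ge0,\ i=1,\dots,p\}$$

be an irredundant representation, normalized by $\langle k,y_i^*\rangle=1$. Write $y_i:=\langle y,y_i^*\rangle$ and $f_i:=y_i^*\circ f$. Since $D$ is pointed, $y$ is determined by $y_1,\dots,y_p$, and so $\dim Y<\infty$.

The next lemma is known (Günther and Popovici 2019; Martínez-Legaz and Tammer 2026, Proposition 8). We include its short proof.

**Lemma 13** *If $f$ is explicitly $D$-quasiconvex and $D$-uppsc, then every $f_i$ is explicitly quasiconvex and upper semicontinuous.*

*Proof* The set $\{f_i<r\}$ is the union of the open sets $U(a)$ with $a_i=r$. By irredundancy, there is $v\in Y$ with $v_i<0$ and $v_j\ge0$ for $j\ne i$. Then $d:=v-v_ik$ satisfies $d_i=0$ and $d_j>0$ for $j\ne i$. If $f_i(x)\le r$ and $f_i(x')<r$, then $x\in L(rk+Nd)$ and $x'\in U(rk+Nd)$ for large $N$. Definition 2(c) gives (2) for $f_i$. □

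Call $I\subseteq\{1,\dots,p\}$ *blocked at $y$* if

$$U_I(y):=\{x\in X\mid f_i(x)<y_i\text{ for all }i\in I\}$$

is disjoint from $K$. The empty set is never blocked. A *circuit at $y$* is a blocked set that is minimal under inclusion. The use of subfamilies of criteria, and the segment argument in the next proof, come from the theory of Pareto reducibility (Lowe et al. 1984; Malivert and Boissard 1994; Popovici 2005).

**Lemma 14** *Let $f$ be explicitly $D$-quasiconvex and $D$-uppsc. If every index belongs to a circuit at $y$, then $y\in\Psi^e$.*

*Proof* For each circuit $I$, Lemmas 3 and 13 give $x_I^*\in K^+$ that is negative on $U_I(y)$. We take $x_I^*=0$ if $U_I(y)=\emptyset$. If $U_I(y)\ne\emptyset$, then (2) implies $L(y)\subseteq\operatorname{cl}U_I(y)$. In both cases, $x_I^*\le0$ on $L(y)$.

Let $x^*$ be the sum of the $x_I^*$ over all circuits, and let $x\in L(y)\cap H(x^*)$. Then $\langle x,x_I^*\rangle=0$ for every circuit $I$.

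Suppose that $f_j(x)<y_j$ for some $j$, and take a circuit $I$ containing $j$. By minimality of $I$, there is $x'\in K\cap U_{I\setminus\{j\}}(y)$. For small $t>0$, the point $x_t:=(1-t)x+tx'$ lies in $U_I(y)$: use upper semicontinuity for the index $j$, and (2) for the other indices. But $\langle x_t,x_I^*\rangle=t\langle x',x_I^*\rangle\ge0$, a contradiction. Hence $f(x)=y$, and (6) holds. □

**Theorem 15** (Generic strong duality) *Let $D$ be polyhedral, let $f$ be explicitly $D$-quasiconvex and $D$-uppsc, and let $P$ be closed. Then $\operatorname{MAX}(\Psi^e,D)\subseteq E$, and $\operatorname{MAX}(\Psi^e,D)$ contains a relatively open dense subset of $E$.*

*Proof* By Theorem 10, $\operatorname{MAX}(\Psi^e,D)=G\subseteq E$. Let $\mathcal B(y)$ be the family of sets blocked at $y$. Being unblocked is an open condition on $y$, so $\mathcal B(z)\subseteq\mathcal B(y)$ for all $z$ near $y$.

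Let $R$ be the set of $y\in E$ such that $\mathcal B$ is constant on a relative neighborhood of $y$ in $E$. This set is relatively open. It is also dense in $E$: in any nonempty relatively open subset of $E$, a point minimizing the cardinality of $\mathcal B$ belongs to $R$.

By Lemma 14, it suffices to show that every index belongs to a circuit at each $y\in R$. Suppose that $j$ belongs to no circuit at $y$. By Lemma 4, choose $\varepsilon>0$ such that $S_\varepsilon(y)$ is compact and $\mathcal B$ is constant on $E\cap S_\varepsilon(y)$. Put $\varepsilon_j:=\varepsilon$ and $\varepsilon_i:=0$ for $i\ne j$, and define

$$\theta(z):=\max_{i\le p}(z_i-y_i+\varepsilon_i).$$

The closed set $\{z\in P\mid\theta(z)\le\varepsilon\}$ contains $y$ and lies in $S_\varepsilon(y)$. Hence the minimizers of $\theta$ over $P$ form a nonempty compact subset of $S_\varepsilon(y)$. Among them, choose $z$ minimizing $\sum_iz_i$. Then $z\in E$, so $z=f(x)$ for some $x\in K$, and $\mathcal B(z)=\mathcal B(y)$. Moreover, $\theta(z)>0$, since otherwise $z\le_Dy$ and $z_j<y_j$.

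The set $A:=\{i\mid z_i-y_i+\varepsilon_i=\theta(z)\}$ is blocked at $z$. Indeed, if $x'\in K\cap U_A(z)$, then $\theta(f((1-t)x+tx'))<\theta(z)$ for small $t>0$. This follows from (2) for the indices in $A$, and from upper semicontinuity for the others.

Thus $A$ contains a circuit $I$ at $z$. Since $I$ is also a circuit at $y$, we have $j\notin I$. Consequently, $z_i=y_i+\theta(z)>y_i$ for all $i\in I$. As $y\in f(K)$, the set $I$ is not blocked at $z$, a contradiction. □

**Remark 16** Let $Y=\mathbb R^2$ and $D=\mathbb R^2_+$, and let $f$ be as in Lemma 14. Then $E\setminus G$ has at most two elements, whether or not $P$ is closed. Indeed, $\{1,2\}$ is a circuit at $y\in E$ unless $y_i=\min_Kf_i$ for some $i$, and distinct elements of $E$ differ in both coordinates.

### 6.2 Sharpness of the duality statements

We first show that explicit quasiconvexity cannot be replaced by quasiconvexity. In fact, every upper semicontinuous quasiconvex function violating (2), on a normed space of dimension at least two, yields a counterexample.

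**Proposition 17** *Let $X$ be normed with $\dim X\ge2$, and let $g:X\to\mathbb R$ be upper semicontinuous and quasiconvex, but not explicitly quasiconvex. There are $\bar x\in X$ and $u^*\in X^*$ such that, for*

$$f(x):=\big(g(\bar x+x),\langle x,u^*\rangle\big),\qquad K:=\{0\},\qquad D:=\mathbb R^2_+,$$

*one has $E=\{f(0)\}$ and $\operatorname{MAX}(\Psi^e,D)=\emptyset$.*

*Proof* Choose $x,x',r$ and $t\in(0,1)$ violating (2), and put $\bar x:=(1-t)x+tx'$. By quasiconvexity, $g\le r$ on the open neighborhood $(1-t)x+t\{g<r\}$ of $\bar x$. In particular, $g(\bar x)=r$. Choose $u^*\ne0$ with $\langle x'-\bar x,u^*\rangle=0$.

Suppose that $x^*$ satisfies (6) for $y=f(0)=(r,0)$. If $\langle v,u^*\rangle<0$, then $f(\tau v)\le_Dy$ and $f(\tau v)\ne y$ for small $\tau>0$. Hence $\langle v,x^*\rangle<0$. It follows that $x^*$ is a positive multiple of $u^*$, so $x'-\bar x\in H(x^*)$. But $f(x'-\bar x)=(g(x'),0)$ with $g(x')<r$, which contradicts (6).

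Thus $G=\emptyset$. Since $f$ is $D$-quasiconvex and $D$-uppsc and $P$ is closed, Theorem 10 completes the proof. □

The closure in (1) cannot be omitted, even for properly minimal elements.

**Example 18** Let $D=\mathbb R^2_+$ and

$$K:=\{x\in\mathbb R^3\mid x_2,x_3\ge0,\ x_1^2\le x_2x_3\},$$
$$f_1(x):=\max\{x_2,x_3-1\},\qquad f_2(x):=\frac{x_1|x_1|}{1+|x_1|}.$$

The function $f_1$ is convex and $f_2$ is strictly increasing in $x_1$, so the continuous function $f$ is explicitly $D$-quasiconvex. The sublevel sets of $f_1$ on $K$ are compact, so $P$ is closed.

Let $x\in K$ and $r:=f_1(x)\ge0$. Then $x_1^2\le r(1+r)$. Considering the cases $|x_1|\le r$ and $|x_1|>r$ gives $|f_2(x)|\le r$. Thus $0$ minimizes $f_1+f_2$ on $K$, and it is properly efficient.

Let $x^*=(\alpha,\beta,\gamma)\in K^+$. Since $(-t,t^2,1)\in K$ for all $t\in\mathbb R$, either $\gamma>0$ or $\alpha=\gamma=0$. Hence $(-t,0,1)\in H(x^*)$ for all small $t>0$, while

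$$f(-t,0,1)=\Big(0,-\frac{t^2}{1+t}\Big).$$

Therefore $0$ is inefficient on every finite intersection of sets $H(x^*)$ with $x^*\in K^+$.

Next, Theorem 15 does not extend to all cones in finite dimensions, even for $D$-convex functions.

**Example 19** Let $Y$ be the space of real polynomials of degree at most two in a variable $\xi$, and let $D$ be the cone of those that are nonnegative on $\mathbb R$. This cone is linearly isomorphic to the Lorentz cone in $\mathbb R^3$. We construct a problem satisfying the assumptions of Corollary 12(a) for which $E\ne\emptyset$ and $E\setminus G$ is dense in $E$.

*The data.* Let $e:[0,1]\to\mathbb R$ be continuous, nowhere differentiable, zero at the endpoints and positive elsewhere; Takagi's function is an example. Then $e$ is monotone on no interval. Its local maximizers are dense, since on an interval without one, $e$ would be quasiconvex and hence monotone on a subinterval.

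Equip $\Omega:=\{(\tau,r)\mid0<\tau<1,\ 0<r<e(\tau)\}$ with Lebesgue measure. For $\omega=(\tau,r)$, let $I_\omega=(\alpha_\omega,\beta_\omega)$ be the component of $\{e>r\}$ containing $\tau$. Its endpoints are semicontinuous, hence measurable, functions of $\omega$. Put

$$b_\omega(\xi):=(\xi-\alpha_\omega)(\xi-\beta_\omega),\qquad C:=\Big\{\int_\Omega\chi(\omega)b_\omega\,d\omega\ \Big|\ \chi\in L^\infty(\Omega),\ 0\le\chi\le1\Big\}.$$

The set $C$ is convex, and it is compact by the Banach–Alaoglu theorem. Choose $d\in D$ with $d\pm c\in D$ for all $c\in C$, and define

$$X:=Y\times\mathbb R,\qquad K:=\{(sc,s)\mid s\ge0,\ c\in C\},\qquad f(z,s):=z+|s-1|d.$$

The function $f$ is continuous and $D$-convex. Also, $f(sc,s)-c\in D$ and $f(c,1)=c$ for $c\in C$. Thus $P=C+D$ is closed and $E=\operatorname{MIN}(C,D)$.

*A curve of minimal elements.* For $t\in[0,1]$, set

$$c(t):=\int_{\{\omega\,\mid\,t\in I_\omega\}}b_\omega\,d\omega.$$

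The point $t$ is an endpoint of $I_\omega$ only if $r=e(t)$, which defines a null set. Hence $c(\cdot)$ is continuous by dominated convergence, and $c(t)$ is the unique minimizer over $C$ of evaluation at $t$. Since evaluation is $D$-monotone, $c(t)\in E$.

*The set $G$ lies on this curve.* Let $y\in G$, and let $(w,\gamma)\in K^+$ satisfy (6). Then $w+\gamma\ge0$ on $C$, and $w(y-d')+\gamma<0$ for all $d'\in D\setminus\{0\}$. Therefore $w$ is positive on $D\setminus\{0\}$. Letting $d'\to0$ gives $w(y)+\gamma=0$, so $y$ minimizes $w$ over $C$.

Normalize $w(1)=1$, and put $m:=w(\xi)$ and $v:=w((\xi-m)^2)>0$. Then

$$w(b_\omega)=v-(m-\alpha_\omega)(\beta_\omega-m).\tag{10}$$

This is positive when $m\notin I_\omega$. If $m\notin(0,1)$, it follows that $y=0=c(0)$.

Suppose that $m\in(0,1)$. On the components containing $m$, expression (10) is a strictly increasing function of the level $r\in(0,e(m))$. Thus there is $r_0\in[0,e(m)]$ such that, up to a null set, (10) is negative when $m\in I_\omega$ and $r<r_0$, and positive otherwise. Let $t$ be the largest point of $[0,m]$ with $e(t)=r_0$. Then $e\ge r_0$ on $[t,m]$, so the conditions $m\in I_\omega$, $r<r_0$ together are equivalent to $t\in I_\omega$. Hence $y=c(t)$.

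*A dense set of parameters is excluded.* Let $t\in(0,1)$ be a local maximizer of $e$. As $r\uparrow e(t)$, the components of $\{e>r\}$ containing $t$ shrink to $\{t\}$, because $e$ is constant on no interval. For any $w$ as above, (10) gives $w(b_\omega)\ge v-|I_\omega|^2/4$. Thus $w(b_\omega)>0$ on a subset of $\{\omega\mid t\in I_\omega\}$ of positive measure. So $c(t)$ does not minimize $w$ over $C$, and $c(t)\notin G$.

By continuity of $c(\cdot)$, every element of $G$ is a limit of elements of $E\setminus G$, as claimed.

**Remark 20** Neither assumption on the spaces can be dropped from Theorem 11. In both examples below, $K$ and $D$ are the cones of nonnegative elements, $E=\{0\}$, and (8) holds with $C=\{0\}$, but $G=\emptyset$.

(a) Let $X=Y=\ell^\infty(\Gamma)$ with $\Gamma$ uncountable, and let $f$ be the identity. A functional satisfying (6) at $0$ would be positive on every coordinate vector. This is impossible for a bounded functional.

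(b) Let $X=\mathbb R^{\mathbb N}$ with the product topology, let $Y$ be the Banach space of convergent sequences, and let $f(x):=(2^{-i}\arctan x_i)_i$. This function is continuous. It is explicitly $D$-quasiconvex, because its components satisfy (2) and tend uniformly to zero. Each $x^*\in X^*$ depends on finitely many coordinates, so $H(x^*)$ contains the negative of a coordinate vector. This violates (6) at $0$.

## 7 Conclusion

For $D$-quasiconvex and $D$-uppsc objectives, surrogate duality for weakly minimal elements needs no ideal point, and converse duality in the sense of Theorem 8(c) holds exactly when $f(K)+D$ is closed. For explicitly $D$-quasiconvex objectives, under the assumptions of Corollary 12, one linear inequality also certifies a dense set of minimal elements. For polyhedral cones and closed $f(K)+D$, it certifies all minimal elements outside a relatively nowhere dense set.

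Example 18 shows that no dual problem based on efficiency under finitely many surrogate inequalities can reach all properly minimal elements in general. Dual problems of other kinds are not excluded by this example. The proof of Theorem 11 gives no rate of approximation, and it remains of interest to compute its multipliers by a primal-dual method.

## References

Arrow KJ, Barankin EW, Blackwell D (1953) Admissible points of convex sets. In: Kuhn HW, Tucker AW (eds) Contributions to the theory of games, vol II. Princeton University Press, Princeton

Aussel D, Hadjisavvas N (2005) Adjusted sublevel sets, normal operator, and quasi-convex programming. SIAM J Optim 16:358–367

Daniilidis A, De Bernardi C, Miglierina E (2024) ABB theorems: results and limitations in infinite dimensions. arXiv:2407.10509

Debreu G (1956) Market equilibrium. Proc Natl Acad Sci USA 42:876–878

Fan K, Glicksberg I, Hoffman AJ (1957) Systems of inequalities involving convex functions. Proc Am Math Soc 8:617–622

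García-Castaño F, Melguizo-Padial MÁ (2024) Existence and density theorems of Henig global proper efficient points. arXiv:2401.10103

Göpfert A, Riahi H, Tammer C, Zălinescu C (2023) Variational methods in partially ordered spaces, 2nd edn. Springer, New York

Greenberg HJ, Pierskalla WP (1970) Surrogate mathematical programming. Oper Res 18:924–939

Günther C, Popovici N (2019) Characterizations of explicitly quasiconvex vector functions w.r.t. polyhedral cones. J Nonlinear Convex Anal 20:2653–2665

Henig MI (1982) Proper efficiency with respect to cones. J Optim Theory Appl 36:387–407

Hiriart-Urruty JB (1979) New concepts in nondifferentiable programming. Bull Soc Math France Mém 60:57–85

Kakutani S (1941) A generalization of Brouwer's fixed point theorem. Duke Math J 8:457–459

Lowe TJ, Thisse JF, Ward JE, Wendell RE (1984) On efficient solutions to multiple objective mathematical programs. Manag Sci 30:1346–1349

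Malivert C, Boissard N (1994) Structure of efficient sets for strictly quasi convex objectives. J Convex Anal 1:143–150

Martínez-Legaz JE, Singer I (1987) Surrogate duality for vector optimization. Numer Funct Anal Optim 9:547–568

Martínez-Legaz JE, Sosa W (2022) Duality for quasiconvex minimization over closed convex cones. Optim Lett 16:1337–1352

Martínez-Legaz JE, Tammer C (2026) Surrogate duality for quasiconvex vector minimization. Open access article, accepted 20 July 2026

Negishi T (1960) Welfare economics and existence of an equilibrium for a competitive economy. Metroeconomica 12:92–97

Nieuwenhuis JW (1980) Supremal points and generalized duality. Math Oper Forsch Stat Ser Optim 11:41–59

Popovici N (2005) Pareto reducible multicriteria optimization problems. Optimization 54:253–263

Popovici N (2007) Explicitly quasiconvex set-valued optimization. J Glob Optim 38:103–118
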